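\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,parskip}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\E}{{\mathrm E}}
\newcommand{\Bc}{{\mathscr B}_c}
\newcommand{\scrH}{{\mathscr H}}
\newcommand{\al}{\alpha}
\newcommand{\dd}{\,{\mathrm d}}
\newcommand{\gh}{{\mathfrak g}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Existence and phase structure of point-process limits\\
for ferromagnetic Euclidean fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We show that the interacting Euclidean quantum fields $\Phi^4_2$ and
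$\Phi^4_3$ (in their Dirichlet states, at every coupling and mass) and the
critical planar Ising field have exact representations as point processes.
More generally, let $\phi$ be a stationary limit of ferromagnetic Ising
models in non-negative external fields, and let $h>0$. The Poisson formula
with intensity $\rho-h\phi$ defines a coherent histogram system, although
this intensity need be neither positive nor a measure. We prove that the
system has a point-process limit if and only if $\rho\geq h\,m(h)$, where
$m(h)$ is the magnetization in an added external field $h$. This threshold is
finite exactly when the pressure is. The correlation functions of the limit
are the Schwinger functions of $\rho-h\phi$. If $\phi$ is Euclidean invariant
and reflection positive, then so is the limit, with the same
Osterwalder--Schrader Hilbert space and Hamiltonian. The proof rests on an
extension of the Griffiths--Hurst--Sherman inequality to central moments of
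all orders. The massive free field is covered in every dimension; the
massless free field has no representation of this form.
\end{abstract}

{\small\tableofcontents}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Euclidean field theory describes relativistic quantum systems in the language
of probability. One specifies a random field $\phi$ on $\RR^d$ that is
Euclidean invariant and reflection positive, and recovers a Hilbert space and
a Hamiltonian by the method of Osterwalder and Schrader (1973). For $d\geq2$
the standard examples are random distributions, too rough to be measures.
They do have \emph{random histograms},
\[
  \phi_\al=\bigl(\phi(A):A\in\al\bigr),
\]
for finite partitions $\al$ of bounded regions, and these histograms are
coherent under refinement.

Kleijn (2024) studies when coherent histogram systems define random measures,
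and in which phase. He proposes that such limits can serve as Euclidean
quantum fields, and that a description in terms of point-like quanta then
emerges from the random-atomic phase. His candidates are Gaussian, and these
cannot achieve the second aim: a Gaussian random signed measure is dominated
by a fixed measure (Horowitz, 1986), so it has no atoms at random locations.
Random functions of finite variance meet an obstruction from reflection
positivity (see, for example, Harvey, 2026). The question behind the proposal
remains, because reconstruction of a quantum field uses only the moments at
\emph{distinct} points, the Schwinger functions. \emph{Is there a reflection
positive random measure, made of point masses, that has exactly the Schwinger
functions and the Hilbert space of an interacting field?}

Our candidate is the histogram system that a Poisson process with random
intensity $\Psi=\rho-h\phi$ would have:
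\begin{equation}
  \label{eq:intro}
  \Pi_\al(k)=\E\prod_{A\in\al}\frac{\Psi(A)^{k_A}}{k_A!}\,e^{-\Psi(A)},
  \qquad k\in\NN^\al,\quad\NN=\{0,1,\ldots\}.
\end{equation}
Coherence follows from the binomial theorem. The difficulty is
\emph{positivity}. On small cells the fluctuations of $h\phi(A)$ overwhelm
the constant term, so that $\Psi(A)$ is negative about half of the time, and
there is no evident reason for the numbers (\ref{eq:intro}) to be
probabilities.

Several lines of earlier work bear on this. For Gaussian $\phi$, the system
(\ref{eq:intro}) is that of the \emph{Gauss--Poisson process} of D.~S.~Newman
(1970), for which Milne and Westcott (1972) give the exact existence
condition. That is the closest precedent, and its proof uses the fact that
the logarithm of the generating functional is quadratic. The general problem
of realizing prescribed correlation functions is treated by Lenard (1975) and
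by Kuna, Lebowitz and Speer (2007). In field theory, the random-walk and
random-current expansions (Brydges, Fr\"ohlich and Spencer, 1982; Aizenman,
1982) represent lattice correlations by paths. In a strictly positive
external field, the currents to the ghost site even form a point process with
the spin correlations as its correlation functions (up to normalization), but
this process is empty in zero field. The two-dimensional Coulomb and Yukawa
gases represent imaginary exponentials of the sine-Gordon field (Fr\"ohlich,
1976). Albeverio, Gottschalk and Yoshida (2002) obtain Euclidean fields from
particle systems in a scaling limit.

In this paper we solve the positivity problem for \emph{ferromagnetic
fields}, the limits of Ising ferromagnets in non-negative external fields.
They are introduced in section~\ref{sec:fields}. In
section~\ref{sec:inequality} we prove that in every such Ising model,
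\begin{equation}
  \label{eq:introghs}
  (-1)^n\Bigl\langle\,\prod_{i=1}^n
    \bigl(\sigma_{x_i}-\langle\sigma_{x_i}\rangle\bigr)\Bigr\rangle\geq0,
\end{equation}
for all $n$ and all sites $x_1,\ldots,x_n$. The case $n=2$ is due to
Griffiths (1967), and $n=3$ is the inequality of Griffiths, Hurst and Sherman
(1970). To first order in the external field, (\ref{eq:introghs}) is the
Gaussian inequality of C.~M.~Newman (1975). We are not aware of an earlier
statement of the general case.

In section~\ref{sec:limits} we derive a necessary and sufficient condition
for (\ref{eq:intro}) to have a point-process limit $N$. We also show that,
for reflection positive $\phi$, reconstruction from $N$ and from $\phi$ gives
the same result. Section~\ref{sec:phases} treats stationary ferromagnetic
fields. For these, the boundary of the region of existence is given by the
\emph{equation of state}: for $h>0$,
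\[
  N\text{ exists}\quad\Longleftrightarrow\quad\rho\geq h\,m(h).
\]
Sections~\ref{sec:gauss}--\ref{sec:ising} apply the results to the free
field, to the Dirichlet states of $\Phi^4_2$ and $\Phi^4_3$, and to the
critical planar Ising field. The interacting examples require neither weak
coupling nor a mass gap.

Two limits of scope should be stated. First, we take the construction of the
continuum fields from the literature, and we obtain no interacting example in
four dimensions (cf.\ Aizenman and Duminil-Copin, 2021). Second, the atoms of
$N$ are points of Euclidean space-time, and we do not identify them with the
particles of scattering theory. What the representation provides is a
description of the quantum theory by finitely many random points in each
bounded region, without a cutoff and without approximation.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
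\section{Poisson histogram systems of ferromagnetic fields}
\label{sec:fields}

Subsection~\ref{sub:ferro} defines the class of fields and collects its
closure properties. Subsection~\ref{sub:poisson} introduces the associated
histogram systems.

\subsection{Ferromagnetic vectors and fields}
\label{sub:ferro}

An \emph{Ising ferromagnet} on a finite set $V$ is the probability
distribution on $\{-1,1\}^V$ with weights proportional to
\[
  \exp\Bigl(\sum_{\{x,y\}\subset V}J_{xy}\sigma_x\sigma_y
    +\sum_{x\in V}b_x\sigma_x\Bigr),\qquad J_{xy}\geq0,\quad b_x\geq0.
\]
We write $\langle\cdot\rangle$ for its expectation and
$\sigma_B=\prod_{x\in B}\sigma_x$. \emph{Griffiths' inequalities} say that
$\langle\sigma_B\rangle$ is non-negative, and non-decreasing in every
$J_{xy}$ and $b_x$ (Griffiths, 1967; Kelly and Sherman, 1968). For
$Y=\sum_xc_x\sigma_x$ with all $c_x\geq0$, C.~M.~Newman (1975) proves that
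\begin{equation}
  \label{eq:newman}
  \langle Y^{2k}\rangle\leq\frac{(2k)!}{2^kk!}\,\langle Y^2\rangle^k,
  \qquad k\geq1,
\end{equation}
when $b=0$. The bound extends to $b\geq0$: replacing the external field by
one extra spin, with couplings $b_x$, does not change the law of $|Y|$.

\begin{definition}
A random vector $X=(X_1,\ldots,X_n)$ is \emph{ferromagnetic} if it is a limit
in law of vectors $(\sum_xc_{jx}\sigma_x:1\leq j\leq n)$, formed from Ising
ferromagnets with coefficients $c_{jx}\geq0$.
\end{definition}

This class is closed under limits in law and under linear mappings with
non-negative coefficients.

\begin{lemma}
\label{lem:closure}
Let $X$ be ferromagnetic.
\begin{itemize}
\item[(i.)] All mixed moments of $X$ are non-negative, and
  $\E e^{t|X_j|}\leq2\exp(\tfrac12t^2\E X_j^2)<\infty$ for all $t\geq0$.
\item[(ii.)] If ferromagnetic vectors $X^{(r)}$ converge to $X$ in law, then
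  $\E F(X^{(r)})\to\E F(X)$ for every continuous $F$ of at most exponential
  growth.
\item[(iii.)] For $s\in[0,\infty)^n$, the vector $X$ is ferromagnetic under
  the probability measure with density proportional to $e^{s\cdot X}$.
\end{itemize}
Moreover, ferromagnetic vectors whose mixed moments converge also converge in
law.
\end{lemma}
\begin{proof}
Suppose that a random variable $Y$ of finite variance satisfies
(\ref{eq:newman}). Then
$\E e^{t|Y|}\leq2\E\cosh(tY)\leq2\exp(\tfrac12t^2\E Y^2)$. By the
Paley--Zygmund inequality, $Y^2\geq\tfrac12\E Y^2$ with probability at least
$1/12$. So along a tight sequence of such variables the second moments are
bounded, and therefore so is every exponential moment.

Applied to the Ising approximations of $X$, this shows that their moments
converge to those of $X$. Hence $X$ has non-negative mixed moments and its
components satisfy (\ref{eq:newman}), which proves (i.). Applied to
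$X^{(r)}$, the same argument gives the uniform integrability needed for
(ii.). In an Ising approximation, the weight $e^{s\cdot X}$ adds
$\sum_js_jc_{jx}\geq0$ to $b_x$, and the reweighted laws converge by (ii.).
This proves (iii.). Finally, convergence of moments gives tightness, and all
limit points coincide by (i.) and (ii.).
\end{proof}

Let $\Bc$ denote the space of bounded Borel functions $f:\RR^d\to\RR$ of
compact support.

\begin{definition}
A \emph{field} is a linear mapping $f\mapsto\phi(f)$ from $\Bc$ to real
random variables, such that $\phi(f_r)\to\phi(f)$ in probability whenever
$f_r\to f$ pointwise and $|f_r|\leq g$ for some $g\in\Bc$. The field is
\emph{ferromagnetic} if $(\phi(f_1),\ldots,\phi(f_n))$ is ferromagnetic for
all $n\geq1$ and all $f_1,\ldots,f_n\geq0$.
\end{definition}

We write $\phi(A)=\phi(1_A)$ and extend $\phi$ linearly to complex functions.
Let $\phi$ be ferromagnetic and let $f$ be real, with $|f|\leq g\in\Bc$.
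Since $\E\,\phi(g-f_\pm)\phi(g+f_\pm)\geq0$, we have
$\E\phi(f_\pm)^2\leq\E\phi(g)^2$. Lemma~\ref{lem:closure}(i.) and the
Cauchy--Schwarz inequality then give
\begin{equation}
  \label{eq:subgauss}
  \E e^{t|\phi(f)|}\leq2\exp\bigl(2t^2\,\E\phi(g)^2\bigr),\qquad t\geq0.
\end{equation}
This bound justifies the exchanges of expectations with series, derivatives
and dominated limits of test functions that are made below.

Continuum fields are usually defined on smooth test functions only. The next
lemma shows that this is enough.

\begin{lemma}
\label{lem:extension}
Let $\phi$ be a random distribution such that
$(\phi(f_1),\ldots,\phi(f_n))$ is ferromagnetic for all non-negative
$f_j\in C_c^\infty(\RR^d)$. Then $\phi$ extends to a ferromagnetic field. If
$f\in\Bc$ has its support in an open set $U$, then $\phi(f)$ is an
$L^2$-limit of variables $\phi(f_r)$ with $f_r\in C_c^\infty(U)$.
\end{lemma}
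\begin{proof}
The symmetric bilinear form $S(f,g)=\E\phi(f)\phi(g)$ is non-negative on
pairs of non-negative test functions. Let $U$ be bounded and open, and choose
a test function $v\geq0$ that equals one on $U$. The positive functional
$S(\cdot,v)$ is a Radon measure $\nu$. Given $f\in C_c^\infty(U)$ and
$\epsilon>0$, choose $u\in C_c^\infty(U)$ with $|f|\leq u\leq|f|+\epsilon$.
From $S(u-f,u+f)\geq0$ and $u\leq(\|f\|_\infty+\epsilon)v$ we obtain
$S(f,f)\leq S(u,u)\leq(\|f\|_\infty+\epsilon)\int u\dd\nu$. Letting
$\epsilon\to0$,
\[
  \E\phi(f)^2\leq\|f\|_\infty\int|f|\dd\nu.
\]
Every $f\in\Bc$ with support in $U$ is an $L^1(\nu)$-limit of uniformly
bounded $f_r\in C_c^\infty(U)$, non-negative if $f$ is. Define $\phi(f)$ as
the $L^2$-limit of $\phi(f_r)$. The result does not depend on the choices
made, because $f$ can be approximated with respect to two measures at once.
The extension is linear and ferromagnetic, and it obeys the same bound, which
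gives the required continuity.
\end{proof}

\begin{example}
\label{ex:lattice}
Simon and Griffiths (1973) prove that a random vector $(t_x:x\in V)$ with
Lebesgue density proportional to
\begin{equation}
  \label{eq:lattice}
  \exp\Bigl(\sum_{\{x,y\}\subset V}J_{xy}t_xt_y
   +\sum_{x\in V}\bigl(b_xt_x-a_xt_x^2-\kappa t_x^4\bigr)\Bigr)
\end{equation}
is ferromagnetic, for all $J_{xy},b_x\geq0$, $a_x\in\RR$ and $\kappa>0$. Mass
counterterms change only the $a_x$. Hence every limit in law of lattice
$\Phi^4$ fields $f\mapsto\epsilon^d\sum_xf(x)t_x$, with
$V\subset\epsilon\ZZ^d$, is ferromagnetic.
\end{example}

\subsection{Poisson histograms and coherence}
\label{sub:poisson}

From now on, $\al$ denotes a finite family of disjoint, bounded Borel sets. A
\emph{point process} is a random measure $N=\sum_i\delta_{x_i}$ that is
finite on bounded sets; multiple points are allowed.

\begin{definition}
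\label{def:poisson}
Let $\phi$ be a ferromagnetic field, let $\lambda$ be a signed Radon measure
on $\RR^d$, and put $\Psi(f)=\int f\dd\lambda-\phi(f)$. The \emph{Poisson
histogram system} of $\Psi$ consists of the signed measures $\Pi_\al$ on
$\NN^\al$ given by (\ref{eq:intro}). A \emph{point-process limit} of the
system is a point process $N$ such that $(N(A):A\in\al)\sim\Pi_\al$ for every
$\al$.
\end{definition}

By (\ref{eq:subgauss}), the series
\begin{equation}
  \label{eq:pgf}
  \sum_{k\in\NN^\al}\Pi_\al(k)\prod_{A\in\al}z_A^{k_A}
  =\E\exp\Bigl(\sum_{A\in\al}(z_A-1)\Psi(A)\Bigr)
\end{equation}
converges absolutely for all complex $z_A$. Setting all variables equal to
one shows that $\Pi_\al$ has total mass one. Setting a single variable equal
to one shows that deletion of a cell corresponds to taking a marginal.
Equating two variables shows that merging two cells corresponds to adding
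their counts. In this sense the system is \emph{coherent}.

We use the classical existence theorem for point processes (Daley and
Vere-Jones, 2008, section~9.2). Its continuity condition plays the role of
the mean-measure condition of Orbanz (2011).

\begin{theorem}
\label{thm:classical}
Let $(\Pi_\al)$ be a coherent system of probability distributions on the
spaces $\NN^\al$, such that $\Pi_{\{A_r\}}(0)\to1$ whenever bounded Borel
sets $A_r$ decrease to $\varnothing$. Then there exists a point process with
these histogram distributions, and its law is unique.
\end{theorem}

For a Poisson histogram system, $\Pi_{\{A_r\}}(0)=\E e^{-\Psi(A_r)}\to1$. So
only positivity remains to be decided.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Central moments of ferromagnets}
\label{sec:inequality}

We first prove inequality~(\ref{eq:introghs}), and then define the measure
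that appears in the existence condition.

\subsection{A Griffiths--Hurst--Sherman inequality of all orders}

We recall the random-current expansion. Add a ghost site $\gh$ to $V$ and put
$J_{x\gh}=b_x$. A \emph{current} $\mathbf n$ assigns a number
$\mathbf n_e\in\NN$ to each two-element subset $e$ of $V\cup\{\gh\}$. Its
weight is $w(\mathbf n)=\prod_eJ_e^{\mathbf n_e}/\mathbf n_e!$. Let
$\partial\mathbf n$ be the set of those $x\in V$ for which
$\sum_{e\ni x}\mathbf n_e$ is odd; the ghost is never included. Expansion of
the exponential weights gives
\[
  \langle\sigma_B\rangle=\frac{Z_B}{Z_\varnothing},\qquad
  Z_B=\sum_{\partial\mathbf n=B}w(\mathbf n).
\]
Two sites are \emph{connected} in a current if a path along which the current
is positive joins them. The \emph{switching lemma} (Griffiths, Hurst and
Sherman, 1970; Aizenman, 1982) says that, for $x\in V\setminus B$,
\begin{equation}
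  \label{eq:switch}
  Z_B\,Z_{\{x\}}=
  \sum_{\substack{\partial\mathbf n_1=B\cup\{x\}\\
    \partial\mathbf n_2=\varnothing}}
  w(\mathbf n_1)w(\mathbf n_2)\,
  1\{x\text{ is connected to }\gh\text{ in }\mathbf n_1+\mathbf n_2\}.
\end{equation}
Conditioning on a cluster that avoids the ghost is a standard device (see
Aizenman, Barsky and Fern\'andez, 1987). We combine it with an induction in
which the constants $u_x$ below may exceed the magnetizations. That makes the
hypothesis stable under removal of a cluster.

\begin{theorem}
\label{thm:ghs}
Consider an Ising ferromagnet on $V$, a subset $A\subset V$, and numbers
$u_x\geq\langle\sigma_x\rangle$, $(x\in A)$. Then
\[
  \Bigl\langle\,\prod_{x\in A}(u_x-\sigma_x)\Bigr\rangle\geq0.
\]
\end{theorem}
\begin{proof}
Write $F_A=\prod_{y\in A}(u_y-\sigma_y)$ and $u_B=\prod_{y\in B}u_y$. All
$u_y$ are non-negative, by Griffiths' first inequality. We argue by induction
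on the cardinality $\#A$, for all ferromagnets simultaneously. The case of
the empty set is trivial. Assume the assertion for sets of at most $\#A$
sites, and consider $A\cup\{x\}$ with $x\notin A$. We have
\begin{equation}
  \label{eq:step}
  \langle F_{A\cup\{x\}}\rangle
  =\bigl(u_x-\langle\sigma_x\rangle\bigr)\langle F_A\rangle
   -\mathrm{Cov}(\sigma_x,F_A).
\end{equation}
The first term is non-negative, so it suffices to show that the covariance is
non-positive.

Let $B\subset A$. By (\ref{eq:switch}),
\[
  Z_\varnothing^2\,\mathrm{Cov}(\sigma_x,\sigma_B)=
  \sum_{\substack{\partial\mathbf n_1=B\cup\{x\}\\
    \partial\mathbf n_2=\varnothing}}
  w(\mathbf n_1)w(\mathbf n_2)\,
  1\{x\text{ is not connected to }\gh\text{ in }\mathbf n_1+\mathbf n_2\}.
\]
Split the sum according to the cluster $C\subset V$ of $x$ in
$\mathbf n_1+\mathbf n_2$. Both currents vanish on pairs that join $C$ to
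$(V\setminus C)\cup\{\gh\}$, so the sum factorizes into an inner and an outer
part.

For $S\subset C$, let $K_C(S)\geq0$ be the total weight of the pairs of
currents inside $C$ for which $\partial\mathbf n_1=S$,
$\partial\mathbf n_2=\varnothing$, and $\mathbf n_1+\mathbf n_2$ connects
$C$. These currents do not reach the ghost, so $K_C(S)=0$ unless $\#S$ is
even. Let $Z^{V\setminus C}_{\varnothing}$ and
$\langle\cdot\rangle_{V\setminus C}$ refer to the ferromagnet on
$V\setminus C$ with the couplings and external fields inherited from $V$.
Then
\[
  \mathrm{Cov}(\sigma_x,\sigma_B)=\sum_{C\ni x}
  \Bigl(\frac{Z^{V\setminus C}_\varnothing}{Z_\varnothing}\Bigr)^2
  K_C\bigl((B\cap C)\cup\{x\}\bigr)\,
  \langle\sigma_{B\setminus C}\rangle_{V\setminus C}.
\]
Now use $F_A=\sum_{B\subset A}(-1)^{\#B}u_{A\setminus B}\,\sigma_B$, and sum
separately over $D=B\cap C$ and over $B\setminus C$. Only sets $D$ of odd
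cardinality contribute, each with the sign $-1$. The sum over $B\setminus C$
reproduces $F_{A\setminus C}$. Hence
\[
  \mathrm{Cov}(\sigma_x,F_A)=-\sum_{C\ni x}
  \Bigl(\frac{Z^{V\setminus C}_\varnothing}{Z_\varnothing}\Bigr)^2
  \Bigl(\sum_{D\subset A\cap C}u_{(A\cap C)\setminus D}\,
    K_C(D\cup\{x\})\Bigr)
  \langle F_{A\setminus C}\rangle_{V\setminus C}.
\]
By Griffiths' second inequality,
$\langle\sigma_y\rangle_{V\setminus C}\leq\langle\sigma_y\rangle\leq u_y$ for
$y\in A\setminus C$. The induction hypothesis therefore applies to the
ferromagnet on $V\setminus C$, and gives
$\langle F_{A\setminus C}\rangle_{V\setminus C}\geq0$. So
$\mathrm{Cov}(\sigma_x,F_A)\leq0$, and (\ref{eq:step}) completes the
induction.
\end{proof}

For continuum limits we need a version that allows repeated factors.

\begin{corollary}
\label{cor:ghs}
Let $X$ be a ferromagnetic vector and let $u_j\geq\E X_j$ for
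$1\leq j\leq n$. Then, for all $k\in\NN^n$,
\[
  \E\prod_{j=1}^n(u_j-X_j)^{k_j}\geq0.
\]
\end{corollary}
\begin{proof}
In an Ising ferromagnet, put $s_x=\langle\sigma_x\rangle\in[0,1]$ and
$\eta_x=s_x-\sigma_x$. Because
\[
  \eta_x^2=2s_x\eta_x+(1-s_x^2),
\]
every monomial in the $\eta_x$ is a combination, with non-negative
coefficients, of monomials without repeated factors. Its expectation is
non-negative by theorem~\ref{thm:ghs}. This proves (\ref{eq:introghs}). It
also proves the assertion for $X_j=\sum_xc_{jx}\sigma_x$ and $u_j=\E X_j$.
Lemma~\ref{lem:closure}(ii.) extends this case to all ferromagnetic vectors.
For larger $u_j$, write $u_j-X_j=(u_j-\E X_j)+(\E X_j-X_j)$ and expand.
\end{proof}

\begin{remark}
For odd $\#A$, the expectation $\langle\prod_{x\in A}\eta_x\rangle$ vanishes
at $b=0$. Its derivative with respect to $b_y$ is therefore non-negative
there:
\[
  \langle\sigma_y\sigma_A\rangle\leq\sum_{x\in A}
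  \langle\sigma_y\sigma_x\rangle\langle\sigma_{A\setminus\{x\}}\rangle.
\]
This is the Gaussian inequality of C.~M.~Newman (1975).
\end{remark}

\subsection{The magnetization measure}
\label{sub:magnetization}

Let $\phi$ be a ferromagnetic field. For non-negative $g\in\Bc$, define
\[
  \E_gF=\frac{\E[Fe^{\phi(g)}]}{\E e^{\phi(g)}},\qquad
  M_g(A)=\E_g\phi(A).
\]
Under $\E_g$ the field is again ferromagnetic, by
lemma~\ref{lem:closure}(iii.). In particular, $M_g$ is a positive Radon
measure. Let $g'\geq0$. The first two derivatives of
$t\mapsto M_{g+tg'}(A)$ are a covariance and a third central moment under
$\E_{g+tg'}$. By corollary~\ref{cor:ghs},
\begin{equation}
  \label{eq:monotone}
  t\mapsto M_{g+tg'}(A)\quad
  \text{is non-decreasing and concave on }[0,\infty).
\end{equation}

\begin{definition}
The \emph{magnetization measure} of $\phi$ is
$M(A)=\sup_\Lambda M_{1_\Lambda}(A)$, where $\Lambda$ ranges over the bounded
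Borel sets.
\end{definition}

By (\ref{eq:monotone}), the supremum is an increasing limit along growing
cubes. So $M$ is a positive Borel measure, which may be infinite on bounded
sets.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Point-process limits of Poisson histogram systems}
\label{sec:limits}

In this section $\phi$, $\lambda$ and $\Psi=\lambda-\phi$ are as in
definition~\ref{def:poisson}. We settle existence, show that the limit
carries the quantum theory of $\phi$, and compare it with the familiar
classes of point processes.

\subsection{Existence of point-process limits}

\begin{theorem}
\label{thm:existence}
Let $\phi$ be a ferromagnetic field with magnetization measure $M$, and let
$\lambda$ be a signed Radon measure. The following are equivalent.
\begin{itemize}
\item[(i.)] $\lambda(A)\geq M(A)$ for every bounded Borel set $A$.
\item[(ii.)] $\Pi_\al(k)\geq0$ for all $\al$ and all $k\in\NN^\al$.
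\item[(iii.)] The Poisson histogram system of $\Psi$ has a point-process
  limit.
\item[(iv.)] There is a point process $N=\sum_i\delta_{x_i}$ such that, for
  all $n\geq1$ and $f_1,\ldots,f_n\in\Bc$,
  \begin{equation}
    \label{eq:factorial}
    \E\sum_{i_1,\ldots,i_n\ \mathrm{distinct}}
      f_1(x_{i_1})\cdots f_n(x_{i_n})=\E\prod_{j=1}^n\Psi(f_j).
  \end{equation}
\end{itemize}
The processes in (iii.) and (iv.) have the same, uniquely determined law, and
\begin{equation}
  \label{eq:functional}
  \E\prod_i\bigl(1+f(x_i)\bigr)=\E e^{\Psi(f)}
\end{equation}
for all bounded, complex Borel functions $f$ of compact support.
\end{theorem}
\begin{proof}
Let $\Lambda$ be the union of the cells of $\al$. Since $e^{-\Psi(\Lambda)}$
is a constant multiple of $e^{\phi(\Lambda)}$,
\begin{equation}
  \label{eq:tilted}
  \Pi_\al(k)=\E\bigl[e^{-\Psi(\Lambda)}\bigr]\;
  \E_{1_\Lambda}\prod_{A\in\al}
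    \frac{\bigl(\lambda(A)-\phi(A)\bigr)^{k_A}}{k_A!}.
\end{equation}
Under $\E_{1_\Lambda}$, the vector $\phi_\al$ is ferromagnetic with means
$M_{1_\Lambda}(A)\leq M(A)$. So (i.) implies (ii.), by
corollary~\ref{cor:ghs}. Conversely, take $\al=\{A,\Lambda\setminus A\}$ and
$k=(1,0)$ in (\ref{eq:tilted}). Then (ii.) gives
$\lambda(A)\geq M_{1_\Lambda}(A)$ for every bounded $\Lambda\supset A$, which
is (i.). The equivalence of (ii.) and (iii.), and uniqueness of the limit,
follow from theorem~\ref{thm:classical}.

Assume (iii.). By (\ref{eq:pgf}), the counts $N(A)$ have all exponential
moments, and (\ref{eq:functional}) holds for simple $f$. Uniform
approximation and dominated convergence extend it to general $f$. Replace $f$
by $\sum_jt_jf_j$ and compare the coefficients of $t_1\cdots t_n$ to obtain
(\ref{eq:factorial}).

Assume (iv.). Expand the product in (\ref{eq:functional}) and apply
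(\ref{eq:factorial}) term by term. This is allowed because the expansion with
$|f|$ in place of $f$ has expectation $\E e^{\Psi(|f|)}<\infty$. So
(\ref{eq:functional}) holds. The choice $f=\sum_{A\in\al}(z_A-1)1_A$ and
(\ref{eq:pgf}) show that $N$ has histogram distributions $\Pi_\al$.
\end{proof}

Thus all histogram probabilities are non-negative as soon as those with total
count one are. By (\ref{eq:functional}), $\lambda$ and the law of $N$
determine the law of $\phi$, and $N$ inherits every Euclidean symmetry shared
by $\phi$ and $\lambda$.

\begin{corollary}
\label{cor:schwinger}
Assume that $\lambda\geq M$. The random signed measure $\Phi=\lambda-N$
satisfies
\[
  \E\prod_{j=1}^n\Phi(f_j)=\E\prod_{j=1}^n\phi(f_j)
\]
for all $f_1,\ldots,f_n\in\Bc$ with pairwise disjoint supports.
\end{corollary}
\begin{proof}
For disjoint supports, only distinct indices contribute to a product of the
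sums $N(f_j)$. So $\E\prod_{j\in S}N(f_j)=\E\prod_{j\in S}\Psi(f_j)$ for
every $S\subset\{1,\ldots,n\}$, by (\ref{eq:factorial}). Now expand both
$\prod_j(\lambda-N)(f_j)$ and $\prod_j(\lambda-\Psi)(f_j)$.
\end{proof}

\subsection{Reflection positivity and reconstruction}

Equality of Schwinger functions says nothing directly about non-linear
observables of $N$, such as the event that a region is empty. We now show
that reflection positivity holds for all of them, and that they add no new
states.

Let $\theta$ be the reflection in the first coordinate $x^1$ of $\RR^d$. Let
$\zeta$ be a field whose law is invariant under $\theta$; point processes are
included. The reflection induces a unitary operator $\Theta$ on the
square-integrable functions of $\zeta$. Let $L^2_+(\zeta)$ consist of those
that are measurable with respect to the variables $\zeta(f)$ with $f$
supported in $\{x^1>0\}$. The field is \emph{reflection positive} if
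\[
  (F,G)_\zeta=\E\bigl[\,\overline{\Theta F}\,G\bigr]
\]
is positive semi-definite on $L^2_+(\zeta)$. In that case, dividing out the
null space and completing gives the \emph{Osterwalder--Schrader space}
$\scrH(\zeta)$. We write $[F]$ for the class of $F$; the \emph{vacuum} is
$[1]$. If $\zeta$ is Euclidean invariant, translations by $t\geq0$ in the
first coordinate induce a semigroup $e^{-tH}$ on $\scrH(\zeta)$, which
defines the \emph{Hamiltonian} $H$. The motions of the remaining coordinates
act unitarily (Glimm and Jaffe, 1987, chapter~6).

\begin{theorem}
\label{thm:os}
Let $\phi$ be a ferromagnetic field, let $\lambda\geq M$, and assume that
$\lambda$ and the law of $\phi$ are invariant under $\theta$. Then $N$ is
reflection positive if and only if $\phi$ is. In that case there is a unitary
operator $U:\scrH(N)\to\scrH(\phi)$ such that
\[
  U\Bigl[\prod_i\bigl(1+f(x_i)\bigr)\Bigr]=\bigl[e^{\Psi(f)}\bigr]
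\]
for all $f\in\Bc$ supported in $\{x^1>0\}$. It maps vacuum to vacuum. If
$\phi$ and $\lambda$ are Euclidean invariant, $U$ intertwines the
Hamiltonians and the spatial motions.
\end{theorem}
\begin{proof}
Write $e_f=\prod_i(1+f(x_i))$, so that $e_fe_g=e_{f+g+fg}$. In particular,
$e_f$ is square-integrable. If $f$ and $g$ are supported in $\{x^1>0\}$, then
$(f\circ\theta)g=0$, and (\ref{eq:functional}) gives
\begin{equation}
  \label{eq:gram}
  (e_f,e_g)_N=\E\,e_{f\circ\theta+g}
  =\E\,e^{\Psi(f\circ\theta)+\Psi(g)}
  =\bigl(e^{\Psi(f)},e^{\Psi(g)}\bigr)_\phi.
\end{equation}
The $e_f$ span a dense subspace of $L^2_+(N)$. Indeed, those with
$-1\leq f\leq0$ form a multiplicative class of bounded functions, which
contains the constant one and the generating variables $2^{-N(A)}$.

Likewise the $e^{\Psi(f)}$ span a dense subspace of $L^2_+(\phi)$. If
$F\in L^2_+(\phi)$ is orthogonal to all of them, the entire function
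$z\mapsto\E[F\exp\sum_jz_j\phi(f_j)]$ vanishes for real $z$, and hence for
imaginary $z$. So the conditional expectation of $F$ given finitely many of
the $\phi(f_j)$ is always zero, and $F=0$.

Both forms are continuous for the $L^2$-norm. By (\ref{eq:gram}) and density,
one is positive semi-definite if and only if the other is. In that case
(\ref{eq:gram}) defines an isometry between dense subspaces of $\scrH(N)$ and
$\scrH(\phi)$, which extends to $U$. The choice $f=0$ gives the vacuum. A
forward translation or a spatial motion acts on $e_f$ and on $e^{\Psi(f)}$ by
the same transformation of $f$, which proves the last assertion.
\end{proof}

\subsection{Relation to Cox and cluster processes}

Although (\ref{eq:intro}) has the appearance of a Cox process, the limit
generally belongs to none of the usual families.

\begin{proposition}
\label{prop:classes}
Let $N$ be the limit of theorem~\ref{thm:existence}.
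\begin{itemize}
\item[(i.)] If $N$ is a Cox process, then $|\phi(A)|\leq\lambda(A)$ almost
  surely, for every bounded Borel set $A$.
\item[(ii.)] If $N$ is infinitely divisible (for example, a Poisson cluster
  process), then $\phi$ is Gaussian.
\end{itemize}
\end{proposition}
\begin{proof}
If a positive random measure $\xi$ directs $N$, then
$\E e^{-t\xi(A)}=\E e^{-t\Psi(A)}$ for $0\leq t\leq1$. So $\Psi(A)$ has the
law of $\xi(A)$, and $\phi(A)\leq\lambda(A)$ almost surely. If
$\phi(A)<-\lambda(A)$ had positive probability, the high odd moments of
$\phi(A)$ would be negative, contradicting lemma~\ref{lem:closure}(i.).

If $N$ is infinitely divisible, (\ref{eq:pgf}) has the form
$\exp\sum_kq_k(z^k-1)$ with all $q_k\geq0$. As it is finite for all positive
$z$, the series converges everywhere, and (\ref{eq:pgf}) has no zeros. So for
simple $f$ the entire function $t\mapsto\E e^{t\phi(f)}$ has no zeros. Its
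order is at most two by (\ref{eq:subgauss}). By Hadamard's theorem it is the
exponential of a quadratic polynomial, so $\phi(f)$ is Gaussian. Continuity
extends this to all $f\in\Bc$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Phase structure of point-process limits}
\label{sec:phases}

We now take $\phi$ to be \emph{stationary}, that is, translation invariant in
law. We apply the preceding results to $h\phi$ and $\lambda=\rho\ell$, where
$h>0$, $\rho\in\RR$ and $\ell$ is Lebesgue measure.
Subsection~\ref{sub:state} expresses the magnetization measure in
thermodynamic terms, and subsection~\ref{sub:phases} describes the resulting
phases.

\subsection{The equation of state}
\label{sub:state}

Let $\Lambda_L=[0,L)^d$ for integers $L\geq1$, and $\Delta=\Lambda_1$. Define
the \emph{magnetization} and the \emph{susceptibility}, with values in
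$[0,\infty]$, by
\[
  m(h)=\sup_\Lambda M_{h1_\Lambda}(\Delta),\qquad
  \chi=\sup_\Lambda\mathrm{Cov}\bigl(\phi(\Delta),\phi(\Lambda)\bigr).
\]
The magnetization measure of $h\phi$ is translation invariant and gives mass
$h\,m(h)$ to $\Delta$. If this mass is finite, the measure equals
$h\,m(h)\ell$.

\begin{proposition}
\label{prop:state}
Let $\phi$ be a stationary ferromagnetic field. Then $m(h)$ is
non-decreasing, $m(h)/h$ is non-increasing, and $m(h)\leq m(0)+\chi h$. So
either $m$ is infinite on $(0,\infty)$, or it is finite everywhere, and then
it is concave. The \emph{pressure} exists in $[0,\infty]$ and satisfies
\[
  p(h):=\lim_{L\to\infty}L^{-d}\log\E e^{h\phi(\Lambda_L)}
  =\int_0^hm(t)\dd t.
\]
\end{proposition}
\begin{proof}
Put $m_R(h)=M_{h1_{[-R,R]^d}}(\Delta)$. By (\ref{eq:monotone}), these
functions are non-negative, non-decreasing and concave, and they increase to
$m$ as $R\to\infty$. Their slopes at zero are at most $\chi$. This gives the
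assertions about $m$. Next,
\[
  L^{-d}\log\E e^{h\phi(\Lambda_L)}
  =\int_0^hL^{-d}M_{t1_{\Lambda_L}}(\Lambda_L)\dd t.
\]
Divide $\Lambda_L$ into $L^d$ unit cubes. By stationarity and
(\ref{eq:monotone}), each has $M_{t1_{\Lambda_L}}$-mass at most $m(t)$. For
fixed $R$, all but $o(L^d)$ of them have mass at least $m_R(t)$. So the
integrand is bounded by $m(t)$ and converges to it, and Fatou's lemma
completes the proof.
\end{proof}

\subsection{Phases of point-process limits}
\label{sub:phases}

\begin{theorem}[Phases of point-process limits]
\label{thm:phases}
Let $\phi$ be a stationary ferromagnetic field, let $h>0$, and put
\[
  \rho_c(h)=h\,m(h).
\]
Then $\rho_c(h)$ is finite if and only if $p(h)$ is, and in that case
$\rho_c(h)=hp'(h)$. The Poisson histogram system of $\rho\ell-h\phi$ behaves
as follows.
\begin{itemize}
\item[(i.)] \emph{(no limit)} If $\rho<\rho_c(h)$, some $\Pi_\al(k)$ is
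  negative, and no point process has the moments of $\rho\ell-h\phi$ as its
  factorial moments.
\item[(ii.)] \emph{(minimal)} If $\rho=\rho_c(h)<\infty$, there is a
  stationary point-process limit $N_h$. It is not the independent sum of a
  point process and a non-zero Poisson process.
\item[(iii.)] \emph{(Poisson excess)} If $\rho>\rho_c(h)$, the limit exists
  and is the sum of $N_h$ and an independent Poisson process of intensity
  $\rho-\rho_c(h)$.
\end{itemize}
In cases (ii.) and (iii.), with limit $N$, the random signed measure
$(\rho\ell-N)/h$ has the same moments as $\phi$ on test functions with
disjoint supports. If $\phi$ is Euclidean invariant and reflection positive,
then so is $N$, with the same Osterwalder--Schrader space, vacuum and
Hamiltonian, up to unitary equivalence.
\end{theorem}
\begin{proof}
The first assertion follows from proposition~\ref{prop:state}, because a
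finite concave $m$ is continuous on $(0,\infty)$. Existence and non-existence
follow from theorem~\ref{thm:existence}.

Adding an independent Poisson process with intensity measure $\nu$ multiplies
(\ref{eq:functional}) by $\exp\int f\dd\nu$, which replaces $\lambda$ by
$\lambda+\nu$. This proves (iii.). If $N_h$ were the independent sum of such
a process and a point process $N'$, then $N'$ would be a point-process limit
for $\lambda=\rho_c(h)\ell-\nu$. Theorem~\ref{thm:existence} then forces
$\nu=0$. The remaining assertions are corollary~\ref{cor:schwinger} and
theorem~\ref{thm:os}.
\end{proof}

If $\phi$ and $-\phi$ have the same law, the theorem applies equally to
$\rho\ell+h\phi$.

\begin{remark}
The background $\rho\ell$ can be made atomic too. Let $N'$ be a Poisson
process of intensity $\rho$, independent of $N$. Then $(N'-N)/h$ is a purely
atomic signed measure. It has the same moments as $\phi$ on disjoint
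supports, because $N'$ has mean $\rho\ell$ and independent counts on disjoint
sets. Almost surely $N$ and $N'$ have no common atoms, so their difference
determines both. The proof of theorem~\ref{thm:os} applies with
$e_f(N)e_g(N')\mapsto\exp(\rho\int g\dd\ell)\,e^{\Psi(f)}$, and shows that
the Osterwalder--Schrader space is again that of $\phi$.
\end{remark}

The representation is exact for every $h$. It is natural to ask whether the
random distribution $\phi$ itself reappears when the masses $1/h$ of the
atoms tend to zero.

\begin{proposition}
\label{prop:approx}
Let $\phi$ be a stationary ferromagnetic field of finite pressure. Put
$\gamma=\lim_{h\to\infty}m(h)/h$ and $\Phi_h=m(h)\ell-N_h/h$. As
$h\to\infty$, the finite-dimensional distributions of $\Phi_h$ converge to
those of $\phi+\sqrt\gamma\,W$, where $W$ is an independent standard white
noise. In particular, they converge to those of $\phi$ if and only if
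$m(h)=o(h)$.
\end{proposition}
\begin{proof}
Let $f\in\Bc$ and $f_h=h(1-e^{-if/h})$. Applying (\ref{eq:functional}) to
$e^{-if/h}-1$ gives
\[
  \E e^{i\Phi_h(f)}=
  \exp\Bigl(h\,m(h)\int\bigl(e^{-if/h}-1+if/h\bigr)\dd\ell\Bigr)\,
  \E e^{\phi(f_h)}.
\]
The first factor tends to $\exp(-\tfrac12\gamma\int f^2\dd\ell)$. The second
tends to $\E e^{i\phi(f)}$, since $f_h\to if$ and $|f_h|\leq|f|$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Existence and phases of free-field limits}
\label{sec:gauss}

The Gaussian case provides a check on the threshold, since it reproduces the
condition of Milne and Westcott (1972). Let $\phi$ be the centred Gaussian
field whose covariance kernel $C(x-y)$ is the Green's function of
$-\nabla^2+\mu^2$. Here $\mu>0$ and $d\geq1$, or $\mu=0$ and $d\geq3$. The
Dirichlet lattice approximations of $\phi$ are limits of (\ref{eq:lattice})
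as $\kappa\downarrow0$, so $\phi$ is ferromagnetic.

\begin{proposition}
\label{prop:free}
Let $h>0$. For $\mu>0$, the Poisson histogram system of $\rho\ell-h\phi$ has
a point-process limit if and only if $\rho\geq h^2/\mu^2$. For $\mu=0$ it has
no such limit, for any $\rho$.
\end{proposition}
\begin{proof}
The weight $e^{h\phi(\Lambda)}$ shifts the mean of $\phi$ by $hC*1_\Lambda$.
Hence $m(h)=h\int C\dd\ell$, which equals $h/\mu^2$ if $\mu>0$ and is
infinite if $\mu=0$. Apply theorem~\ref{thm:phases}.
\end{proof}

For $\mu>0$, the logarithm of the generating functional of $N_h$ is
\[
  \frac{h^2}2\iint C(x-y)\bigl((1+f(x))(1+f(y))-1\bigr)\dd x\dd y.
\]
So $N_h$ is a Poisson process of pairs of points, with the propagator as the
weight of a pair. By theorem~\ref{thm:os} it reconstructs the massive free
field, in particular for $d=4$. Here $\gamma=\mu^{-2}$, so the white noise in
proposition~\ref{prop:approx} does not disappear.

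%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Existence and phases of $\Phi^4$ limits}
\label{sec:phi4}

Let $d\in\{2,3\}$, and consider the interaction
$\kappa\phi^4+a\phi^2-b\phi$ with $\kappa>0$, $a\in\RR$ and $b\geq0$. We use
the following construction of its Dirichlet state. It is due to Nelson (1973)
and Guerra, Rosen and Simon (1975) for $d=2$, and to Park (1977) for $d=3$.
\begin{itemize}
\item[(a.)] With suitable mass counterterms, the zero-field lattice
  approximations (\ref{eq:lattice}) with Dirichlet boundary conditions in an
  open cube $\Lambda$ converge, in the sense of moments, to a law
  $P_{0,\Lambda}$. The construction commutes with translations. The law
  $P_{b,\Lambda}$ has density proportional to $e^{b\phi(\Lambda)}$ with
  respect to $P_{0,\Lambda}$.
\item[(b.)] For every $b\geq0$, the moments of $P_{b,\Lambda}$ on
  non-negative test functions increase with $\Lambda$. Their limits as
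  $\Lambda\uparrow\RR^d$ are finite, and they are the moments of a Euclidean
  invariant, reflection positive law $P_b$, the \emph{Dirichlet state}.
\end{itemize}
The mean of $P_b$ is a finite multiple $\mathfrak m(b)\ell$ of Lebesgue
measure. The function $\mathfrak m$ is the equation of state of the model.

\begin{theorem}
\label{thm:phi4}
Let $d\in\{2,3\}$, $\kappa>0$, $a\in\RR$ and $b\geq0$, and let $\phi\sim P_b$.
For $h>0$, there exists a point process whose factorial moments are the
moments of $\rho\ell-h\phi$, if and only if
\[
  \rho\geq h\,\mathfrak m(b+h).
\]
This process is Euclidean invariant and reflection positive. Up to unitary
equivalence, its Osterwalder--Schrader space, vacuum and Hamiltonian are
those of $\phi$.
\end{theorem}
\begin{proof}
By example~\ref{ex:lattice} and lemmas~\ref{lem:closure}
and~\ref{lem:extension}, all $P_{b,\Lambda}$ and $P_b$ define ferromagnetic
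fields, and the convergence in (b.) also holds in law. In view of
theorem~\ref{thm:phases}, it remains to show that $m(h)=\mathfrak m(b+h)$ for
$h>0$.

Let $\Lambda_0$ be bounded, and choose test functions $f\geq0$ and $g$ with
$1_{\Lambda_0}\leq g\leq1$. Let the cube $\Lambda$ contain their supports,
and reweight $P_{b,\Lambda}$ by $e^{h\phi(g)}$. By (\ref{eq:monotone}), the
resulting mean of $\phi(f)$ is at most its mean under $P_{b+h,\Lambda}$. By
(b.), that mean is at most $\mathfrak m(b+h)\int f\dd\ell$. Letting
$\Lambda\uparrow\RR^d$ and using lemma~\ref{lem:closure}(ii.), we find
\[
  \int f\dd M_{h1_{\Lambda_0}}\leq\int f\dd M_{hg}
  \leq\mathfrak m(b+h)\int f\dd\ell.
\]
Hence $m(h)\leq\mathfrak m(b+h)<\infty$.

For the reverse inequality, let $\Lambda=(0,L)^d$ and let $g$ be a test
function with $0\leq g\leq1_\Lambda$. Expand the exponentials. Because mixed
moments are non-negative and increase with the volume,
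\[
  \int e^{h\phi(\Lambda_L)}\dd P_b\geq\int e^{h\phi(g)}\dd P_b
  \geq\int e^{h\phi(g)}\dd P_{b,\Lambda}.
\]
Let $g\uparrow1_\Lambda$ and take logarithms. By (a.),
\[
  \log\int e^{h\phi(\Lambda_L)}\dd P_b\geq
  \int_0^h\Bigl(\int\phi(\Lambda)\dd P_{b+t,\Lambda}\Bigr)\dd t.
\]
Fix $R$. All but $o(L^d)$ of the unit cubes in $\Lambda$ contribute at least
$\int\phi(\Delta)\dd P_{b+t,(-R,R)^d}$ to the inner integral, and the other
contributions are non-negative. This lower bound increases to
$\mathfrak m(b+t)$ as $R\to\infty$. Fatou's lemma and
proposition~\ref{prop:state} give
\[
  \int_0^hm(t)\dd t=p(h)\geq\int_0^h\mathfrak m(b+t)\dd t.
\]
So $m(t)=\mathfrak m(b+t)$ for almost every $t>0$. Since $m$ is continuous on
$(0,\infty)$ and $\mathfrak m$ is non-decreasing, equality holds for every
$t>0$.
\end{proof}

No restriction is placed on $\kappa$ or $a$, so the theorem includes the
critical and low-temperature models.

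\begin{remark}
The construction (a.), (b.) is not needed when the susceptibility is finite.
For \emph{any} stationary continuum limit of the models (\ref{eq:lattice})
with $\chi<\infty$, proposition~\ref{prop:state} gives a point-process limit
as soon as $\rho\geq h\,m(0)+\chi h^2$. This covers the weakly coupled limits
of Brydges, Fr\"ohlich and Sokal (1983).
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Existence and phases of critical Ising limits}
\label{sec:ising}

Our last example has infinite susceptibility, like the massless free field,
but behaves differently. Let $\sigma$ be the critical nearest-neighbour Ising
model on $\ZZ^2$, and put
\[
  \phi_\epsilon(f)=\epsilon^{15/8}\sum_{x\in\ZZ^2}f(\epsilon x)\sigma_x.
\]
We use two known results. First, $\phi_\epsilon$ converges in law as
$\epsilon\to0$ to the \emph{critical Ising field} $\phi$ (Camia, Garban and
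Newman, 2015; see also Chelkak, Hongler and Izyurov, 2015). This field is
Euclidean invariant, has two-point function $c|x-y|^{-1/4}$ with $c>0$, and
for every $s>0$ the family $(\phi(sA))_A$ has the law of
$(s^{15/8}\phi(A))_A$. Second, there is a constant $B'$ such that the
critical lattice magnetization in a uniform external field $0<b\leq1$ is at
most $B'b^{1/15}$ (Camia, Garban and Newman, 2014).

\begin{theorem}
\label{thm:ising}
Let $\phi$ be the critical planar Ising field. There is a constant
$0<B<\infty$ such that, for $h>0$, the Poisson histogram system of
$\rho\ell\pm h\phi$ has a point-process limit if and only if
\[
  \rho\geq B\,h^{16/15}.
\]
The limit has no multiple points. It is Euclidean invariant and reflection
positive, with the Osterwalder--Schrader space, vacuum and Hamiltonian of
$\phi$, up to unitary equivalence. As $h\to\infty$, the finite-dimensional
distributions of $Bh^{1/15}\ell-N_h/h$ converge to those of $\phi$.
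\end{theorem}
\begin{proof}
The field $\phi$ is ferromagnetic and symmetric in law. It is reflection
positive because the lattice model is: the inequality passes to the limit for
linear combinations of exponentials, by lemma~\ref{lem:closure}(ii.), and
these are dense.

Let $f\geq0$ and $0\leq g\leq1$ be test functions. The weight
$e^{h\phi_\epsilon(g)}$ amounts to a lattice external field of at most
$h\epsilon^{15/8}$. By Griffiths' second inequality, for small $\epsilon$ the
reweighted mean of $\phi_\epsilon(f)$ is at most
\[
  \epsilon^{15/8}\sum_xf(\epsilon x)\,B'\bigl(h\epsilon^{15/8}\bigr)^{1/15}
  =B'h^{1/15}\,\epsilon^2\sum_xf(\epsilon x).
\]
Letting $\epsilon\to0$ gives $m(h)\leq B'h^{1/15}$. The scaling relation
gives $s^2m(h)=s^{15/8}m(s^{15/8}h)$, so $m(h)=Bh^{1/15}$ with $B=m(1)$. We
have $B>0$, because $\phi(\Delta)$ has positive variance.

The second factorial moment measure of the limit has Lebesgue density
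$\rho^2+h^2c|x-y|^{-1/4}$. It does not charge the diagonal, so there are no
multiple points. The other assertions follow from theorem~\ref{thm:phases}
and from proposition~\ref{prop:approx} with $\gamma=0$.
\end{proof}

Comparison with proposition~\ref{prop:free} shows what decides existence.
Both the critical Ising field and the massless free field have non-integrable
correlations. The Ising field responds to a uniform external field with a
finite magnetization, and the massless free field does not. Among stationary
ferromagnetic fields, a finite response is exactly what the representation
(\ref{eq:intro}) requires.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{References}
\small

Aizenman, M. (1982). Geometric analysis of $\phi^4$ fields and Ising models.
\emph{Comm. Math. Phys.} 86, 1--48.

Aizenman, M., D.~J. Barsky and R. Fern\'andez (1987). The phase transition in
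a general class of Ising-type models is sharp. \emph{J. Stat. Phys.} 47,
343--374.

Aizenman, M. and H. Duminil-Copin (2021). Marginal triviality of the scaling
limits of critical 4D Ising and $\phi^4_4$ models. \emph{Ann. of Math.} 194,
163--235.

Albeverio, S., H. Gottschalk and M.~W. Yoshida (2002). Representing Euclidean
quantum fields as scaling limit of particle systems. \emph{J. Stat. Phys.}
108. arXiv:math-ph/0501029.

Brydges, D., J. Fr\"ohlich and A. Sokal (1983). A new proof of the existence
and nontriviality of the continuum $\varphi^4_2$ and $\varphi^4_3$ quantum
field theories. \emph{Comm. Math. Phys.} 91, 141--186.

Brydges, D., J. Fr\"ohlich and T. Spencer (1982). The random walk
representation of classical spin systems and correlation inequalities.
\emph{Comm. Math. Phys.} 83, 123--150.

Camia, F., C. Garban and C.~M. Newman (2014). The Ising magnetization
exponent on $\ZZ^2$ is $1/15$. \emph{Probab. Theory Related Fields} 160,
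175--187.

Camia, F., C. Garban and C.~M. Newman (2015). Planar Ising magnetization
field I. Uniqueness of the critical scaling limit. \emph{Ann. Probab.} 43,
528--571.

Chelkak, D., C. Hongler and K. Izyurov (2015). Conformal invariance of spin
correlations in the planar Ising model. \emph{Ann. of Math.} 181, 1087--1138.

Daley, D.~J. and D. Vere-Jones (2008). \emph{An Introduction to the Theory of
Point Processes, Volume II}, 2nd ed. Springer.

Fr\"ohlich, J. (1976). Classical and quantum statistical mechanics in one and
two dimensions: two-component Yukawa and Coulomb systems. \emph{Comm. Math.
Phys.} 47, 233--268.

Glimm, J. and A. Jaffe (1987). \emph{Quantum Physics: A Functional Integral
Point of View}, 2nd ed. Springer.

Griffiths, R.~B. (1967). Correlations in Ising ferromagnets I, II.
\emph{J. Math. Phys.} 8, 478--489.

Griffiths, R.~B., C.~A. Hurst and S. Sherman (1970). Concavity of
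magnetization of an Ising ferromagnet in a positive external field.
\emph{J. Math. Phys.} 11, 790--795.

Guerra, F., L. Rosen and B. Simon (1975). The $P(\phi)_2$ Euclidean quantum
field theory as classical statistical mechanics. \emph{Ann. of Math.} 101,
111--259.

Harvey, T.~R. (2026). What neural network field theory can and cannot realise
on a computer. arXiv:2608.21523.

Horowitz, J. (1986). Gaussian random measures. \emph{Stochastic Process.
Appl.} 22, 129--133.

Kelly, D.~G. and S. Sherman (1968). General Griffiths' inequalities on
correlations in Ising ferromagnets. \emph{J. Math. Phys.} 9, 466--484.

Kleijn, B.~J.~K. (2024). Existence and phase structure of random inverse
limit measures. arXiv preprint, version of May 2025.

Kuna, T., J.~L. Lebowitz and E.~R. Speer (2007). Realizability of point
processes. \emph{J. Stat. Phys.} 129, 417--439.

Lenard, A. (1975). States of classical statistical mechanical systems of
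infinitely many particles II. \emph{Arch. Rational Mech. Anal.} 59, 241--256.

Milne, R.~K. and M. Westcott (1972). Further results for Gauss--Poisson
processes. \emph{Adv. Appl. Probab.} 4, 151--176.

Nelson, E. (1973). Probability theory and Euclidean field theory. In
\emph{Constructive Quantum Field Theory}, Lecture Notes in Physics 25.
Springer.

Newman, C.~M. (1975). Gaussian correlation inequalities for ferromagnets.
\emph{Z. Wahrsch. Verw. Gebiete} 33, 75--93.

Newman, D.~S. (1970). A new family of point processes which are characterized
by their second moment properties. \emph{J. Appl. Probab.} 7, 338--358.

Orbanz, P. (2011). Projective limit random probabilities on Polish spaces.
\emph{Electron. J. Stat.} 5, 1354--1373.

Osterwalder, K. and R. Schrader (1973). Axioms for Euclidean Green's
functions. \emph{Comm. Math. Phys.} 31, 83--112.

Park, Y.~M. (1977). Convergence of lattice approximations and infinite volume
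limit in the $(\lambda\phi^4-\sigma\phi^2-\mu\phi)_3$ field theory.
\emph{J. Math. Phys.} 18, 354--366.

Simon, B. and R.~B. Griffiths (1973). The $(\phi^4)_2$ field theory as a
classical Ising model. \emph{Comm. Math. Phys.} 33, 145--164.

\end{document}
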